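\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bone}{b^{(1)}}
\newcommand{\btwo}{b^{(2)}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\h}{\widehat}
\newcommand{\R}{\mathfrak{R}}

\title{A Short Proof of Calibration for\\ Second-Price Auctions with Reserve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reserve prices can be learned from past auctions by minimizing a continuous
surrogate loss due to Mohri and Mu\~noz Medina, whose main theorem states that
this surrogate is calibrated. We observe that the surrogate is an average over
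an interval of scale factors, and obtain their theorem in a few lines by
sliding that interval. The argument gives the best possible constant and needs
neither a convex hypothesis set nor bounded bids. We also give a shorter
derivation of the resulting learning bound, which removes its term in
$1/\gamma$, where $\gamma$ is the parameter of the surrogate.
\end{abstract}

\section{Introduction}

A seller who runs many second-price auctions, as an Ad Exchange does, can use
the recorded bids to learn a reserve price that depends on the features of each
item. The obstacle is the shape of the revenue: it is largest when the reserve
equals the highest bid and drops to zero just above it.

\citet{MM14,MM16} showed that convex surrogate losses cannot be consistent for
this problem. They proposed a non-convex surrogate $L_\gamma$, in which the drop
is replaced by a ramp of relative width $\gamma$. Their main result, the
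calibration theorem, says that at a minimizer of the expected surrogate loss,
the true and surrogate losses differ in expectation by at most $\gamma M$, where
$M$ bounds the bids. This is not a pointwise fact: on a single auction, the
difference can be close to $M$ for every $\gamma$. The proof partitions the
examples into four regions and rests on a technical lemma comparing two of
them. That lemma follows the examples from region to region as the minimizer is
scaled down, and shows that a remainder term caused by these crossings
vanishes. We know of no other proof.\footnote{Our comparisons refer to the
full-length text, arXiv:1310.5665.}

Later work has explored other objectives. \citet{Huchette} optimize the revenue
itself by mixed-integer programming, and \citet{Biggs} gives approximation
guarantees for convex losses under a log-concavity assumption. Closer to our
argument, \citet{Rudolph} and \citet{Croissant} construct new surrogates by
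averaging over additive perturbations of the reserve. The latter bound the
resulting bias when there are no features and the bids have a smooth density.

Our starting point is that $L_\gamma$ is already such an average, for a
\emph{multiplicative} perturbation of the decision to sell. The expected
surrogate revenue is therefore the mean of one monotone function over an
interval. Scaling the hypothesis slides the interval, and the calibration
theorem follows by comparing the two endpoints. The partition, the technical
lemma and the remainder term are no longer needed. The idea of testing a
minimizer $h$ against $\lambda h$, with $\lambda \uparrow 1$, is due to Mohri and
Mu\~noz Medina. We use none of their results.

Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:guarantees}
opens with a uniform convergence bound. Section~\ref{sec:surrogate} proves the
calibration theorem, independently of that bound, and then combines the two.
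Appendix~\ref{app:convex}, which is not used elsewhere, gives a short proof of
the negative result for convex surrogates.

\section{Reserve price selection problem}
\label{sec:problem}

An auction is a pair $(\x,\bb)$ drawn from a distribution $D$, where
$\x \in \mathcal{X}$ is a feature vector and $\bb = (\bone,\btwo)$, with
$\bone \geq \btwo \geq 0$, lists the two highest bids. Write
$u \vee v = \max(u,v)$ and $u_+ = u \vee 0$. With reserve $r \in \Rset$, the item
is sold when $r \leq \bone$, at the price $r \vee \btwo$. The loss is the negative
of the revenue:
\[
L(r,\bb) = -(r \vee \btwo)\,\Ind_{r \leq \bone}.
\]
Let $H$ be a set of measurable functions $h \colon \mathcal{X} \to \Rset$. We put
$\cL(h) = \E[L(h(\x),\bb)]$ and $\cL^* = \inf_{h \in H}\cL(h)$, and write
$\h\cL_S(h)$ for the average loss on an i.i.d.\ sample
$S = ((\x_1,\bb_1),\ldots,(\x_m,\bb_m))$.

We call $H$ \emph{star-shaped} if $\lambda h \in H$ for all $h \in H$ and
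$\lambda \in (0,1)$. Mohri and Mu\~noz Medina assume that $H$ is closed, convex
and contains $0$, which implies this property.

\section{Learning guarantees}
\label{sec:guarantees}

The pseudo-dimension $\mathrm{Pdim}(H)$ is the VC-dimension of the family
$\{(\x,u) \mapsto \Ind_{h(\x) > u} \colon h \in H\}$. Our finite-sample bounds use
three textbook facts \citep{FML}, with the usual convention that the suprema
involved are measurable.
\begin{enumerate}
\item[(a)] (Sauer's lemma.) A family of $\{0,1\}$-valued functions of
VC-dimension $d \geq 1$ induces at most $(en/d)^d$ labelings of any $n \geq d$
points.
\item[(b)] If a family $G$ of $\{0,1\}$-valued functions induces at most $N$
labelings of any $m$ points, then, for i.i.d.\ $z_1,\ldots,z_m$,
\[
\E\Big[\sup_{g \in G}\Big(\frac1m\sum_{i=1}^m g(z_i) - \E[g]\Big)\Big]
\leq \sqrt{\frac{2\log N}{m}}.
\]
This is symmetrization followed by Massart's lemma, applied to the functions
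$g - \frac12$.
\item[(c)] (McDiarmid's inequality.) If replacing one sample point changes
$\Phi(S)$ by at most $c/m$, then
$\Phi(S) \leq \E[\Phi] + c\sqrt{\log(1/\delta)/(2m)}$ with probability at least
$1-\delta$.
\end{enumerate}
The original analysis splits $L$ into a Lipschitz part and a jump, and applies
a contraction lemma to each. It is quicker to integrate over level sets, a
classical device \citep{Vapnik}.

\begin{proposition}
\label{prop:uniform}
Suppose that $\bone \leq M$ and that $d = \mathrm{Pdim}(H)$ satisfies
$1 \leq d \leq m$. Then
\[
\E_S\Big[\sup_{h \in H}\big(\cL(h) - \h\cL_S(h)\big)\Big]
\leq M\sqrt{\frac{2d\log\frac{2em}{d}}{m}}.
\]
\end{proposition}

\begin{proof}
We have $-L(h(\x),\bb) = \int_0^M g_{h,u}(\x,\bb)\,du$, where
$g_{h,u}(\x,\bb) = \Ind_{h(\x) \vee \btwo > u}\,\Ind_{h(\x) \leq \bone}$. For a fixed
$u$, the values of $g_{h,u}$ on a sample are determined by the $2m$ bits
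$\Ind_{h(\x_i) > u}$ and $\Ind_{h(\x_i) > \bone_i}$. By (a), the family
$\{g_{h,u} \colon h \in H\}$ thus satisfies (b) with $N = (2em/d)^d$. Bound the
supremum of the integral by the integral of the supremum, and apply (b) for
each $u \in [0,M]$.
\end{proof}

\subsection{Surrogate loss}
\label{sec:surrogate}

For $\gamma > 0$, the surrogate of Mohri and Mu\~noz Medina is
\[
L_\gamma(r,\bb) =
\begin{cases}
-(r \vee \btwo) & \text{if } r \leq \bone,\\[2pt]
-\frac{1}{\gamma}\big((1+\gamma)\bone - r\big)_+ & \text{if } r > \bone.
\end{cases}
\]
It satisfies $-\bone \leq L_\gamma \leq L \leq 0$. Let
$\cL_\gamma(h) = \E[L_\gamma(h(\x),\bb)]$. The following is their calibration
theorem, with weaker hypotheses and a sharper conclusion.

\begin{theorem}
\label{th:calibration}
Let $H$ be star-shaped, let $\E[\bone] < \infty$, and let $h^*_\gamma$ be any
minimizer of $\cL_\gamma$ over $H$. Then
\begin{equation}
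\label{eq:main}
\cL(h^*_\gamma) \leq \frac{1}{1+\gamma}\,\cL_\gamma(h^*_\gamma).
\end{equation}
In particular, if $\bone \leq M$, then
\begin{equation}
\label{eq:additive}
\cL(h^*_\gamma) - \cL_\gamma(h^*_\gamma) \leq \frac{\gamma M}{1+\gamma} \leq \gamma M.
\end{equation}
\end{theorem}

Put $a = 1/(1+\gamma)$. The proof uses one identity: $L_\gamma$ is the expected
loss of a seller who multiplies the reserve by a uniform random factor in
$[a,1]$ when deciding whether to sell, but still collects the full price.

\begin{lemma}
\label{lemma:average}
For all $r \in \Rset$ and all $\bb$,
\[
-L_\gamma(r,\bb) = \frac{1}{1-a}\int_a^1 (r \vee \btwo)\,\Ind_{sr \leq \bone}\,ds.
\]
\end{lemma}

\begin{proof}
If $r \leq \bone$, the indicator is identically $1$. If $r > \bone$, the integral
is $r\,(\bone/r - a)_+ = a\,((1+\gamma)\bone - r)_+$, and $a/(1-a) = 1/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:calibration}]
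Write $h = h^*_\gamma$ and define, for $s \in (0,1]$,
\[
q(s) = \E\big[(h(\x) \vee \btwo)\,\Ind_{s h(\x) \leq \bone}\big].
\]
The integrand lies in $[0,\bone/s]$ and is non-increasing and left-continuous in
$s$. Hence $q$ is finite, non-increasing and, by dominated convergence,
left-continuous.

For $\lambda \in (0,1]$ we have $(\lambda r) \vee \btwo \geq \lambda\,(r \vee \btwo)$, so
Lemma~\ref{lemma:average} gives
\[
-(1-a)\,\cL_\gamma(\lambda h) \;\geq\; \int_a^1 \lambda\, q(\lambda s)\,ds
\;=\; \int_{\lambda a}^{\lambda} q,
\qquad\text{with equality at } \lambda = 1.
\]
Since $\lambda h \in H$ and $h$ is a minimizer, it follows that
\[
0 \;\leq\; \int_a^1 q - \int_{\lambda a}^{\lambda} q
\;=\; \int_\lambda^1 q - \int_{\lambda a}^{a} q
\;\leq\; (1-\lambda)\big(q(\lambda) - a\,q(a)\big).
\]
Thus $q(\lambda) \geq a\,q(a)$ for every $\lambda < 1$. Letting $\lambda \uparrow 1$,
\[
-\cL(h) \;=\; q(1) \;\geq\; a\,q(a) \;\geq\; \frac{a}{1-a}\int_a^1 q
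\;=\; -a\,\cL_\gamma(h).
\]
This is \eqref{eq:main}, and \eqref{eq:additive} follows from
$-\cL_\gamma(h) \leq M$.
\end{proof}

Since $L_\gamma \leq L$, we have $\cL_\gamma(h^*_\gamma) \leq \cL^*$. By
\eqref{eq:main}, a surrogate minimizer therefore earns at least a fraction
$1/(1+\gamma)$ of the best revenue in $H$.

The constants $1/(1+\gamma)$ and $\gamma/(1+\gamma)$ cannot be improved. Let $H$
consist of the constants in $[0,1]$, and take $p, c \in (a,1)$. Let $\btwo = 0$,
and let $\bone$ equal $1$ with probability $p$ and $c$ otherwise, so that
$M = 1$. The function $-\cL_\gamma$ has slope $1$ on $[0,c]$ and slope
$p - (1-p)/\gamma > 0$ on $[c,1]$. Hence $h^*_\gamma = 1$ and
$\cL(h^*_\gamma) = -p$, while $\cL_\gamma(h^*_\gamma) \leq \cL^* \leq -c$. Now let
$p \downarrow a$ and $c \uparrow 1$.

We end the section with the guarantee for a hypothesis learned from data. Let
$\h\cL_\gamma(h)$ denote the average of $L_\gamma(h(\x_i),\bb_i)$ over the sample.

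\begin{theorem}
\label{th:learning}
Let $H$ be star-shaped with $1 \leq d = \mathrm{Pdim}(H) \leq m$, and let
$\bone \leq M$. For any $\delta \in (0,1)$, with probability at least $1-\delta$,
the following holds for all $\gamma > 0$ and all minimizers $\h h_\gamma$ of
$\h\cL_\gamma$ over $H$:
\[
\cL(\h h_\gamma) \leq \cL^* + \frac{\gamma M}{1+\gamma}
+ M\sqrt{\frac{2d\log\frac{2em}{d}}{m}}
+ 2M\sqrt{\frac{\log\frac1\delta}{2m}}.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:calibration} to the empirical distribution. Since
$L_\gamma \leq L$, it gives
$\h\cL_S(\h h_\gamma) \leq \inf_{h \in H}\h\cL_S(h) + \frac{\gamma M}{1+\gamma}$. Thus
$\cL(\h h_\gamma) \leq \Phi(S) + \frac{\gamma M}{1+\gamma}$, where
\[
\Phi(S) = \inf_{h \in H}\h\cL_S(h) + \sup_{h \in H}\big(\cL(h) - \h\cL_S(h)\big)
\]
does not depend on $\gamma$. The expectation of the first term is at most
$\cL^*$, and Proposition~\ref{prop:uniform} bounds that of the second. Replacing
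one sample point changes $\Phi$ by at most $2M/m$, so (c) completes the proof.
\end{proof}

For a fixed $\gamma$, the corresponding bound of Mohri and Mu\~noz Medina is
\[
\cL(\h h_\gamma) \leq \cL^* + \frac{2\gamma+2}{\gamma}\,\R_m(H) + \gamma M
+ 2M\sqrt{\frac{2d\log\frac{em}{d}}{m}}
+ 2M\sqrt{\frac{\log\frac2\delta}{2m}},
\]
where $\R_m(H) \geq 0$ is the Rademacher complexity of $H$.
Theorem~\ref{th:learning} implies it term by term, because
$\log\frac{2em}{d} \leq 2\log\frac{em}{d}$.\footnote{Their statement leaves
implicit the condition $m \geq d$ and the hypotheses on $H$ from the calibration
theorem; their proof uses both. Some such hypothesis on $H$ is necessary. If
$\bb = (1,0)$ always and $H$ consists of the two constants $\frac12$ and
$1 + \frac{\gamma}{4}$, the surrogate selects the second, which earns nothing.}
In particular, no term of the new bound grows as $\gamma \to 0$.

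\section{Conclusion}

Writing the surrogate revenue as an average reduces the calibration theorem to
a comparison of two integrals of a monotone function. The comparison shows that
exact minimization of $L_\gamma$ costs at most a factor $1+\gamma$ in revenue, and
that this factor is tight. Applied to the empirical distribution, it gives a
learning bound that requires no separate generalization analysis of the
surrogate.

\appendix

\section{Convex surrogates}
\label{app:convex}

Consider a single bid $b \in [0,M]$ and no features. Call a reserve
\emph{optimal} if it maximizes $r\,\mathbb{P}[b \geq r]$. Call a function
$L_c \colon [0,M]^2 \to \Rset$ \emph{consistent} if, for every finitely supported
distribution of $b$, some optimal reserve minimizes $\E[L_c(\cdot,b)]$. Mohri and
Mu\~noz Medina obtain the next result, for bounded $L_c$, by a study of one-sided
derivatives. We use equal-revenue distributions, a standard tool of auction
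theory.

\begin{proposition}
\label{prop:convex}
If $L_c$ is consistent and each $f_b = L_c(\cdot,b)$ is convex, then each $f_b$ is
constant on $(0,M]$.
\end{proposition}

\begin{proof}
Take $0 < u < v < M$, and let $D$ be the distribution on $T = \{u,v,M\}$ with
$\mathbb{P}[b \geq r] = u/r$ for $r \in T$. Every point of $T$ has positive mass and
is optimal. Put $F = \E_{b \sim D}[f_b]$. For $r \in T$ and $\epsilon \in (0,1]$, the
only optimal reserve for $(1-\epsilon)D + \epsilon\delta_r$ is $r$, so $r$
minimizes $(1-\epsilon)F + \epsilon f_r$. Taking $\epsilon = 1$ and
$\epsilon \to 0$ shows that $r$ minimizes both $f_r$ and $F$.

The convex function $F$ is thus constant on $[u,M]$. As it is a positive
combination of the convex functions $f_u$, $f_v$ and $f_M$, these are affine on
$[u,M]$. Since $f_v$ has an interior minimum, it is constant there. Letting
$u \downarrow 0$ proves the claim for $0 < b < M$. Now $F$, $f_u$ and $f_v$ are
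constant on $[u,M]$, hence so is $f_M$, for every $u$. Finally, each
$r \in (0,M]$ is the only optimal reserve for $\frac12(\delta_0 + \delta_r)$. It
therefore minimizes $f_0 + f_r$, and so minimizes $f_0$ on $(0,M]$.
\end{proof}

The original statement includes the endpoint $r = 0$. This requires continuity
at $0$, since $L_c(r,b) = \Ind_{r=0}$ is bounded, convex in $r$ and consistent.

Their version for sequences follows. Suppose that the functions $L_n(\cdot,b)$
are convex, $K$-Lipschitz and zero at $0$, and converge pointwise to
$L_c(\cdot,b)$. Suppose also that, for each distribution, some minimizers of
$\E[L_n(\cdot,b)]$ converge to an optimal reserve. The common Lipschitz bound
makes the convergence uniform in $r$ for each $b$. For a finitely supported
distribution, that optimal reserve therefore minimizes $\E[L_c(\cdot,b)]$. So
$L_c$ is consistent, as well as convex and continuous in $r$, and
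Proposition~\ref{prop:convex} gives $L_c \equiv 0$.

\end{document}
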